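# MINIMAX RATES OF SINGLE-INDEX INVERSE REGRESSION FOR SYMMETRIC STABLE PROCESSES AND LINKS OF LINEAR GROWTH

Claude

*Autonomous unpublished manuscript*

Let $X$ be a symmetric $\alpha$-stable process, $1<\alpha<2$, and let $Y$ depend on $X$ through one element $\xi$ of the closed span of $X$. Assume that the unknown link increases at a linear rate on large scales and that the errors have exponential tails. We show that, if $\xi$ lies in a given space of dimension $k$, $2\le k\le n$, then the minimax rate in probability for estimating its direction from $n$ observations is
$$\max\{(k/n)^{1/\alpha},\ k^{1/2}n^{-3/(2+2\alpha)}\},$$
whatever the dependence structure of $X$. For fixed $k$ this is faster than $n^{-1/2}$, but slower than the rate $n^{-1/\alpha}$ available when the link is known to be linear. The rate is attained by minimizing a convex measure of dispersion within sufficiently wide slices. The same criterion selects an approximating space without estimating the link. As an application, we find the minimax rate for stable Lévy motion and weight functions of Hölder smoothness $\nu$, under an integrability condition on their zeros when $\nu>1$.

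*AMS 2000 subject classifications.* Primary 62G20, 62H99; secondary 60G52.

*Key words and phrases.* Functional data analysis, infinite variance, minimax rate, reproducing kernel Banach space, sliced inverse regression.

**1. Introduction.** Sliced inverse regression (SIR) recovers the linear functionals through which a predictor acts on a response, without fitting the regression function. See Li (1991) and, for curves, Ferré and Yao (2003). Hsing and Ren (2009) allowed the indices to be arbitrary elements of the closed span of a second-order process, and proved consistency. They suggested that the linearity condition behind the method reaches well beyond elliptically contoured processes. They also noted the lack of a way to choose the dimension of the approximating space without fitting the link. This paper treats a large class of nonelliptical processes for which the linearity condition holds exactly for every single index, and determines the optimal rate of estimation in that class.

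Fix $1<\alpha<2$. Let $\{X_t,t\in T\}$ be a symmetric $\alpha$-stable (S$\alpha$S) process on an arbitrary index set, and let $L^\alpha_X$ be the closure in probability of its linear span. This is a Banach space under the norm defined by
$$\mathrm{E}\,e^{i\eta}=\exp(-\|\eta\|^\alpha),\qquad \eta\in L^\alpha_X .$$
Let $Y$ be a real random variable, $\xi\in L_X^\alpha$ with $\|\xi\|=1$, and $\kappa\ge4$ a constant. Consider the following conditions:

(IR1) Given $\xi$, the response $Y$ is independent of $X$.

(IR2) $\mathrm{E}(\eta|\xi)$ is a multiple of $\xi$ for each $\eta\in L^\alpha_X$.

(IR3) There is a measurable function $\ell$ such that $|\ell(0)|\le\kappa$,
$$\kappa^{-1}(z'-z)-\kappa\le \ell(z')-\ell(z)\le\kappa(z'-z)+\kappa,\qquad z<z',$$
and $\mathrm{E}\{\exp(|Y-\ell(\xi)|/\kappa)\,|\,\xi\}\le2$ a.s.

Since the index is unknown, (IR2) is needed for all $\xi$. For processes with finite variance this amounts to elliptical symmetry [cf. Hardin (1982) and Eaton (1986)]. By a theorem of Kanter (1972), however, every S$\alpha$S process satisfies (IR2) for every $\xi$. Examples are stable Lévy motion, stable moving averages and fractional stable motions. In (IR3) the link need not be continuous or monotone, and the law of the error may depend on $\xi$.

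Only the direction of the index is of interest, so we measure the error of an estimator $\hat\xi$ by
$$\Delta(\hat\xi,\xi)=\inf_{t\in\mathbb R}\|t\hat\xi-\xi\|\le 1 .$$
Our main results, Theorems 4 and 5, show that under (IR1) and (IR3) the minimax rate in probability over any $k$-dimensional subspace of $L^\alpha_X$, $2\le k\le n$, is
$$r_n(k)=\max\{(k/n)^{1/\alpha},\ k^{1/2}n^{-3/(2+2\alpha)}\}.\tag{1}$$
The constants in both bounds are free of the process and the subspace. Observe that
$$\frac12<\frac{3}{2+2\alpha}<\frac1\alpha .$$
For fixed $k$, infinite variance therefore makes the index estimable faster than $n^{-1/2}$, while ignorance of the link costs a power of $n$. This cost persists for infinitely differentiable links.

The exponent has a simple explanation. An observation whose index is near a large value $z$ carries information of order $z^2$. When the link is unknown, this information can be used only by comparison with another observation whose index is also near $z$. Such neighbors are plentiful as long as $nz^{-1-\alpha}\ge1$, that is, up to
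$$x=x_n=n^{1/(1+\alpha)}.\tag{2}$$
The usable information is thus of order $nx^{2-\alpha}=x^3$.

For functional predictors with finite fourth moments, Chen et al. (2023) showed that SIR attains the same minimax rate as in the linear model. Luo, Wang and Tsai (2009) adapted inverse regression to heavy-tailed elliptical vectors, at the root-$n$ rate. The rate $n^{-1/\alpha}$ for linear regression on heavy-tailed covariates is classical [see Davis and Wu (1997)], and Dong, Gao and Tjøstheim (2016) found nonstandard rates for single-index models with integrated regressors. Extreme responses are used for dimension reduction, with other models and targets, by Bousebata, Enjolras and Girard (2023) and Aghbalou et al. (2024). We know of no earlier appearance of (1), even for $k=2$. Our estimator combines two older ideas. One is the differencing of neighboring observations, as in Hsing and Carroll (1992) and Yatchew (1997). The other is the observation of Li and Duan (1989) that the linearity condition makes convex criteria Fisher consistent.

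Section 2 reviews the facts on stable processes that we need, and Section 3 describes the inverse regression process. The estimator and the main theorems are in Section 4. Section 5 applies them to discretely observed processes and to stable Lévy motion. Proofs are in Section 6.

We do not treat several indices, for which stable processes generally violate the linearity condition. Nor do we treat $\alpha\le1$, skewed processes, or links with other rates of growth.

**2. Reproducing kernel Banach spaces of stable processes.** The material in this section is known. A general reference is Samorodnitsky and Taqqu (1994). Write $\langle z\rangle=1+|z|$. The density $f$ of an S$\alpha$S variable of norm one satisfies $f(z)\asymp\langle z\rangle^{-1-\alpha}$.

The elements of a finite-dimensional subspace of $L^\alpha_X$ are jointly distributed as integrals of functions in some $L^\alpha(\mu)$ against an S$\alpha$S random measure with control measure $\mu$. We use one letter for a variable and its integrand, so that $\|\eta\|^\alpha=\int|\eta|^\alpha d\mu$. The Lévy measure of a pair $(\xi,\delta)$ is the image of
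$$c_\alpha|y|^{-1-\alpha}\,dy\,\mu(du)\quad\text{under}\quad(y,u)\mapsto (y\xi(u),y\delta(u)).\tag{3}$$
For $\|\xi\|=1$ define
$$[\delta,\xi]=\int\delta\,|\xi|^{\alpha-1}\operatorname{sign}(\xi)\,d\mu,\qquad |\delta|_\xi^2=\int\delta^2|\xi|^{\alpha-2}\,d\mu,$$
with $0\cdot\infty=0$. Both quantities depend only on the law of $(\xi,\delta)$. The first is the covariation, and the second may be infinite. By Hölder's inequality,
$$|[\delta,\xi]|\le\|\delta\|\le|\delta|_\xi .\tag{4}$$

PROPOSITION 1. *Let $(\xi,\delta)$ be S$\alpha$S with $\|\xi\|=1$.*

(a) [Kanter (1972).] $\mathrm{E}(\delta|\xi)=[\delta,\xi]\,\xi$.

(b) [Wu and Cambanis (1991).] *If $|\delta|_\xi<\infty$, then for almost every $z$,*
$$\operatorname{var}(\delta|\xi=z)=(\alpha-1)(|\delta|_\xi^2-[\delta,\xi]^2)\frac1{f(z)}\int_{|z|}^\infty yf(y)\,dy .$$
*In particular, $\mathrm{E}(\delta^2|\xi=z)\le C_\alpha\langle z\rangle^2|\delta|^2_\xi$.*

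The role of the reproducing kernel Hilbert space is played by the following space [cf. Cambanis and Miller (1981) and Zhang, Xu and Zhang (2009)].

DEFINITION 1. The reproducing kernel Banach space $\mathcal B_X$ consists of the functions $t\mapsto\lambda(X_t)$, where $\lambda$ is a bounded linear functional on $L^\alpha_X$. The norm of such a function is that of $\lambda$.

PROPOSITION 2. *The map $\Psi_X(\xi)(t)=[X_t,\xi]$ is a bijection from the unit sphere of $L^\alpha_X$ onto that of $\mathcal B_X$.*

Indeed, $L^\alpha_X$ inherits uniform convexity and smoothness from $L^\alpha$, and $[\cdot,\xi]$ is the norming functional of $\xi$. Unlike Loève's isometry, $\Psi_X$ is in general nonlinear.

**3. The inverse regression process.** Conditioning first on $(\xi,Y)$ and using Proposition 1(a) gives the counterpart of Theorem 6 of Hsing and Ren (2009).

PROPOSITION 3. *Under* (IR1), $\mathrm{E}(X_t|Y)=\mathrm{E}(\xi|Y)\,\Psi_X(\xi)(t)$ *a.s. for each $t\in T$.*

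Thus the inverse regression process has a version whose paths lie on a line in $\mathcal B_X$. It determines $\xi$ up to sign whenever $\mathrm{E}(\xi|Y)$ is not zero.

REMARKS. (a) The usual SIR estimator is nevertheless inconsistent in general, since a sample covariance matrix does not estimate $\Psi_X$. Let $X$ have two i.i.d. coordinates, let $\xi$ be proportional to their sum, and use finitely many fixed slices on which $\xi$ does not always have mean zero. The between-slice matrix converges to a positive multiple of $(1,1)^T(1,1)$. The matrix $n^{-2/\alpha}\sum_i\mathbf X_i\mathbf X_i^T$ converges in law to $\operatorname{diag}(A_1,A_2)$, where $A_1,A_2$ are independent positive $\alpha/2$-stable variables. The estimated direction therefore converges in law to that of $(1/A_1,1/A_2)$, which is random.

(b) SIR can also be viewed as a search for a variable with small dispersion within slices, and this view remains useful. Let $(X,Y)$ and $(X',Y')$ be independent draws conditioned to fall in the same slice. For convex $H$, (IR1) and Jensen's inequality give
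$$\mathrm{E}H(\eta(X)-\eta(X'))\ge \mathrm{E}H\big([\eta,\xi]\{\xi(X)-\xi(X')\}\big).$$
Here $\eta(X')$ denotes the copy of $\eta$ formed from $X'$. So replacing $\eta$ by $[\eta,\xi]\xi$ never increases a convex criterion of this kind, whatever the link.

**4. Estimation and minimax theory.** Let $(X_j,Y_j)$, $1\le j\le n$, be independent copies of $(X,Y)$. Let $F_1,\ldots,F_q$ be given subspaces of $L^\alpha_X$, of finite dimensions $k_1,\ldots,k_q\ge1$, whose elements can be evaluated on the data. For instance, they may be spanned by values of $X$ at observation points.

Fix a width $w$, and define the slices
$$I_s=[(s-\tfrac12)w,(s+\tfrac12)w),\qquad s=1,2,\ldots.$$
Let $n_s$ be the number of responses in $I_s$. Within each slice take the observations in the order of their subscripts. For $s\ge2$, form $m_s=\lfloor n_s/4\rfloor$ training pairs and $m_s$ validation pairs, all disjoint. From $I_1$ take $m_1=\lfloor n_1/2\rfloor$ training observations and $m_1$ other observations for validation. With
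$$H(v)=\sqrt{1+v^2}-1,$$
define
$$\Gamma(\eta)=\sum_{\text{training pairs }(j,j')}H(\eta(X_j)-\eta(X_{j'}))+\sum_{\text{training }j:\ Y_j\in I_1}H(\eta(X_j)-1).\tag{5}$$
The first sum measures dispersion within slices, and the second keeps the minimizer away from zero. Define $\Gamma'$ in the same way from the validation data.

Let $\hat\eta_l$ be a minimizer of the convex function $\Gamma$ over $F_l$. The estimator $\hat\xi$ is whichever of $\hat\eta_1,\ldots,\hat\eta_q$ has the smallest value of $\Gamma'$. Its approximation error is expressed by
$$a_n(\xi,F)=\inf_{\eta\in F}\min\{|\eta-\xi|_\xi,\ \|\eta-\xi\|+n^{-1/(1+\alpha)}\},$$
which vanishes when $\xi\in F$.

THEOREM 4. *There is $w_0=w_0(\alpha,\kappa)$ with the following property. For $w\ge w_0$ and $\varepsilon>0$ there is $C=C(\alpha,\kappa,w,\varepsilon)$ such that, for every S$\alpha$S process, every model satisfying* (IR1) *and* (IR3), *every $n$ and all $F_1,\ldots,F_q$,*
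$$\Delta(\hat\xi,\xi)\le C\min_{1\le l\le q}\{r_n(k_l+\log q)+a_n(\xi,F_l)\}$$
*with probability at least $1-\varepsilon$. In particular, if $q=1$ and $\xi\in F_1$, the bound is $Cr_n(k_1)$.*

The next result shows that there is no process for which this rate can be improved.

THEOREM 5. *There is $c=c(\alpha)>0$ with the following property. Let $X$ be any S$\alpha$S process and $F$ any subspace of $L^\alpha_X$ of dimension $k$, $2\le k\le n$. For every estimator $\tilde\xi$, even one that uses the law of $X$, there is a model satisfying* (IR1) *and* (IR3) *with $\xi\in F$ under which*
$$\mathrm{P}\{\Delta(\tilde\xi,\xi)\ge c\,r_n(k)\}\ge\tfrac12 .$$
*The errors can be taken standard normal and independent of $X$. The link can be taken infinitely differentiable, with $1/4\le\ell'\le3$ and with each higher derivative bounded by a constant that depends only on its order.*

REMARKS. (a) The two terms in (1) cross at $k=n^{1/(1+\alpha)}$. The proof shows that the first is a lower bound even when $\ell(z)$ is linear. For fixed $k$, a linear link and normal errors, least squares attains $n^{-1/\alpha}$. The second term is therefore the price of the unknown link.

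(b) Once $w$ is large enough, the procedure uses neither $\alpha$ nor the law of $X$, and it does not depend on the choice of bases in the $F_l$. The cutoff (2) arises by itself, because remote slices seldom contain enough observations to be used.

(c) Responses below $w/2$ are ignored. Theorem 4 thus remains valid if $Y$ is censored from below at zero.

**5. Examples.**

EXAMPLE 1. Let $X$ be continuous in probability on a separable metric space, and let it be observed at the first $J_n$ points of a dense sequence $t_1,t_2,\ldots$, where $J_n\to\infty$. Take $F_l=\operatorname{span}\{X_{t_1},\ldots,X_{t_l}\}$ for $l\le\min(J_n,n)$, omitting zero spaces. The union of these spaces over all $l$ is dense in $L^\alpha_X$. Under (IR1) and (IR3), Theorem 4 gives $\Delta(\hat\xi,\xi)\xrightarrow{p}0$ for every index. No relation between $J_n$ and $n$ is required.

EXAMPLE 2. Let $X$ be standard S$\alpha$S Lévy motion on $[0,1]$. The indices are the integrals $\xi=\int\beta\,dX$, with $\|\xi\|^\alpha=\int|\beta|^\alpha$. For $\nu>0$, consider the models satisfying (IR1) and (IR3) in which $\beta$ has Hölder norm of order $\nu$ at most $\kappa$. When $\nu>1$, assume in addition that
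$$\int_0^1|\beta(t)|^{\alpha-2}\,dt\le\kappa .\tag{6}$$
The integral is finite if, for example, the zeros of $\beta$ are simple. Let $F_l$ correspond to the piecewise polynomials of degree at most $d$ on $2^{l-1}$ equal intervals, for $2^{l-1}\le n$.

THEOREM 6. *For completely observed paths, the minimax rate in probability over these models is*
$$\varrho_n=\begin{cases}n^{-\nu/(\alpha\nu+1)},&\nu\le1,\\[2pt] n^{-3\nu/\{(1+\alpha)(2\nu+1)\}},&\nu>1.\end{cases}$$
*With $w\ge w_0$, the estimator $\hat\xi$ attains it for every $\nu\le d$. It is also attained from observations on an equally spaced grid of $J$ points if $J^{-\min(\nu,1)}=O(\varrho_n)$.*

As $\alpha\to2$, both exponents tend to the familiar $\nu/(2\nu+1)$. If $\nu>(1+\alpha)/(4-2\alpha)$, the whole weight function is estimated, up to scale, faster than $n^{-1/2}$.

**6. Proofs.** Through the proof of Theorem 4, the positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\alpha,\kappa,w,\varepsilon$. Represent the span of $\xi,F_1,\ldots,F_q$ in a single space $L^\alpha(\mu)$. Only the joint law of this span and $Y$ matters. We may therefore assume that, given $\xi$, the response is independent of the entire random measure.

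The function $H$ is even, convex and 1-Lipschitz. It satisfies $H(v)\asymp\min(v^2,|v|)$ and $H(u+v)\lesssim H(u)+H(v)$. If $V$ has mean zero, then $H(b)\le \mathrm{E}H(b+V)$, and hence
$$H(b)+\mathrm{E}H(V)\lesssim \mathrm{E}H(b+V),\qquad b\in\mathbb R.\tag{7}$$
Also, for each $K$ there is $c_K>0$ such that
$$c_KH(v)I(|e|\le K)\le H(e+v)-H(e)-H'(e)v\le CH(v).\tag{8}$$

LEMMA 7. *Let $\delta\in L^\alpha(\mu)$.*

(a) *We have $\mathrm{E}H(\delta)\lesssim\|\delta\|^\alpha$ and, for almost every $z$,*
$$\mathrm{E}\{H(\delta)|\xi=z\}\lesssim \mathrm{E}\big[H(\delta)\{1+\langle\xi\rangle^\alpha I(\langle\xi\rangle\le C\langle z\rangle)\}\big].$$

(b) *There is $z_*=z_*(\alpha)\ge2$ such that, if $z\ge z_*$ and $[\delta,\xi]=0$,*
$$\mathrm{E}\{H(\delta);|\xi-z|\le1\}\gtrsim z^{-1-\alpha}\int_{\xi\ne0}H(z\delta/\xi)|\xi|^\alpha d\mu .$$

(c) *If $|z|\le C$ and $\|\delta\|$ is smaller than a suitable constant, then*
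$$\mathrm{E}\{H(\delta);|\xi-z|\le1\}\gtrsim\int_{|\delta|>|\xi|}|\delta|^\alpha d\mu .$$

PROOF. (a) The first bound follows from $\mathrm{P}(|\delta|>t)\lesssim\|\delta\|^\alpha t^{-\alpha}$ and $1<\alpha<2$. For the second, let $a^\alpha$ be uniform on $[1/3,2/3]$ and put $b^\alpha=1-a^\alpha$. By stability, $(\xi,\delta)$ has the law of $a(\xi',\delta')+b(\xi'',\delta'')$, where the primed pairs are copies of $(\xi,\delta)$ independent of each other and of $a$. Since $H(a\delta'+b\delta'')\lesssim H(\delta')+H(\delta'')$ and $(a,b)$ is exchangeable,
$$f(z)\mathrm{E}\{H(\delta)|\xi=z\}\lesssim \mathrm{E}\{H(\delta)G(z,\xi)\},\qquad G(z,y)=\mathrm{E}\langle z-ay\rangle^{-1-\alpha}.$$
If $\langle y\rangle/\langle z\rangle\notin[1/C,C]$, then $G(z,y)\lesssim f(z)$. Otherwise, because $a$ has a bounded density, $G(z,y)\lesssim\langle y\rangle^{-1}\asymp f(z)\langle y\rangle^\alpha$.

(b) Consider the part of the Lévy measure (3) on which $v=y\xi(u)$ lies in $[z-\frac12,z+\frac12]$. In the variables $(v,u)$ it is the product of $c_\alpha v^{-1-\alpha}dv$ and the probability measure $|\xi|^\alpha d\mu$. Its mass is $\lambda\asymp z^{-1-\alpha}$. Write $(\xi,\delta)$ as the corresponding compound Poisson vector plus an independent remainder $(\xi^\circ,\delta^\circ)$. For $z_*$ large,
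$$\mathrm{P}(|\xi^\circ|\le\tfrac12)\ge \mathrm{P}(|\xi|\le\tfrac12)-\lambda\ge c .$$
If $|\xi^\circ|\le\frac12$ and there is exactly one jump $(V,U)$, then $|\xi-z|\le1$ and $\delta=\delta^\circ+V\delta(U)/\xi(U)$. The variable $U$ is independent of $(V,\xi^\circ,\delta^\circ)$, and $\delta(U)/\xi(U)$ has mean $[\delta,\xi]=0$. Apply (7) to the expectation over $U$, and use $V\asymp z$.

(c) Decompose in the same way, now using the jumps with $|\delta(u)|>|\xi(u)|$ and $\frac14\le|y\delta(u)|\le\frac12$. Their mass $\lambda$ is a constant multiple of the integral in (c). When $\|\delta\|$ is small, $\lambda\le1$ and the event $\{|\xi^\circ-z|\le\frac12\}$ has probability at least $c$. On this event $|\xi-z|\le1$ if there is at most one jump. Denoting the size of a jump of $\delta$ by $V$, we see that the expectation in (c) is at least
$$\lambda e^{-\lambda}\,\mathrm{E}\{H(\delta^\circ)+H(\delta^\circ+V);|\xi^\circ-z|\le\tfrac12\}\gtrsim\lambda,$$
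because $|V|\ge\frac14$. $\square$

LEMMA 8. *If $w\ge w_0(\alpha,\kappa)$, there are points $z_s\ge z_*$ with $z_s\asymp s$, and a constant $\lambda_0>0$, such that the following hold for $s\ge1$:*

(a) $p_s:=\mathrm{P}(Y\in I_s)\asymp s^{-1-\alpha}$.

(b) *The density of $\xi$ given $Y\in I_s$ is at most $Ce^{-2\lambda_0|z-z_s|}$, and is at least $c$ on $[z_s-1,z_s+1]$.*

(c) $\mathrm{E}(\xi|Y\in I_1)\ge c$.

PROOF. Along the integers, $\ell$ runs from $-\infty$ to $\infty$ with increments at most $2\kappa$. Choose $z_s$ with $|\ell(z_s)-sw|\le2\kappa$. For $w$ large, (IR3) gives
$$(sw-4\kappa)/\kappa\le z_s\le\kappa(sw+4\kappa).$$
Put $\pi_s(z)=\mathrm{P}(Y\in I_s|\xi=z)$. If $|z-z_s|\le1$, then $|\ell(z)-sw|\le4\kappa$, so that $\pi_s(z)\ge1-2e^{-2}$ once $w>12\kappa$. For all $z$, (IR3) gives $\pi_s(z)\lesssim\exp(-|z-z_s|/\kappa^2)$. Together with $f(z)\lesssim f(z_s)\langle z-z_s\rangle^{1+\alpha}$, these bounds prove (a) and (b).

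For $z\le0$ we have $\ell(z)\le2\kappa$. Hence $\mathrm{E}(\xi;Y\in I_1)\ge c'w^{-\alpha}-C'e^{-w/(2\kappa)}$, with $c',C'$ independent of $w$. This proves (c). $\square$

Let $s_j$ be the number of the slice containing $Y_j$, with $s_j=0$ if $Y_j<w/2$. Recall that $x=n^{1/(1+\alpha)}$ and $nx^{2-\alpha}=x^3$.

LEMMA 9. *For $n\ge C$, the following hold together with probability at least $1-\varepsilon$:*
$$\#\{j:s_j\ge t\}\lesssim nt^{-\alpha}\ \text{ for all }t>0,\qquad\sum_sm_ss^2\lesssim x^3,\tag{9}$$
$$m_1\gtrsim n,\qquad M_l:=\sum_{2^l\le s<2^{l+1}}m_s\gtrsim n2^{-l\alpha}\ \text{ for }1\le l\le\log_2x .\tag{10}$$

PROOF. The uniform empirical distribution function $G_n$ satisfies $\mathrm{P}\{\sup_uG_n(u)/u>K\}\le1/K$ [Daniels (1945)]. With Lemma 8(a), this gives the first part of (9). The second follows from Markov's inequality, since $\mathrm{E}m_s\le\min\{np_s,(np_s)^2\}$ and so
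$$\sum_ss^2\,\mathrm{E}m_s\lesssim nx^{2-\alpha}+n^2x^{1-2\alpha}=2x^3 .$$
For $s\le2x$ we have $np_s\ge c$, and therefore $\mathrm{E}m_s\gtrsim np_s$. Thus $\mathrm{E}M_l\gtrsim n2^{-l\alpha}$. Changing one label $s_j$ changes $M_l$ by at most one, and only if the old or new label is in the $l$th block. The Efron–Stein inequality gives $\operatorname{var}(M_l)\lesssim n2^{-l\alpha}$. The count $m_1$ is handled in the same way. By Chebyshev's inequality, (10) fails with probability at most $C\sum_{l\le\log_2x}2^{l\alpha}/n\lesssim1/x$. $\square$

From now until the end of the proof of Theorem 4, we condition on labels $s_1,\ldots,s_n$ that satisfy (9) and (10). The observations are then independent. Put $\xi_j=\xi(X_j)$. By (IR1), the conditional law of $\delta(X_j)$ given $\xi_j=z$ is still that of $\delta$ given $\xi=z$.

Write (5) as a sum of independent terms,
$$\Gamma(\eta)=\sum_iH(\eta(D_i)-y_i),$$
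where $(D_i,y_i)$ is either $(X_j-X_{j'},0)$ or $(X_j,1)$. Then $\Gamma'$ is an independent copy of $\Gamma$. Let $t_*$ minimize $\Lambda(t)=\mathrm{E}\Gamma(t\xi)$, and put $e_i=t_*\xi(D_i)-y_i$.

By Lemma 8 and (10), $\Lambda'(0)\le-cn$ and $\Lambda''\le Cn$, so $t_*\ge c$. By Jensen's inequality, $H(t_*\mathrm{E}(\xi|Y\in I_1)-1)\le\Lambda(0)/m_1=H(1)$, so $t_*\le C$. Proposition 1(a) yields
$$\sum_i\mathrm{E}\{H'(e_i)\delta(D_i)\}=[\delta,\xi]\Lambda'(t_*)=0\qquad\text{for every }\delta.\tag{11}$$

We next define the quantity that governs the criterion near $t_*\xi$. Write $\delta=a\xi+\delta_0$ with $a=[\delta,\xi]$, and set
$$N(\delta)=a^2+\int\min\{x^{2-\alpha}\delta_0^2|\xi|^{\alpha-2},\ |\delta_0|^\alpha\}\,d\mu .$$
This function is even and continuous, and
$$N(\delta+\delta')\le4\{N(\delta)+N(\delta')\},\qquad N(t\delta)\ge t^\alpha N(\delta)\ \text{ for }t\ge1.\tag{12}$$
Split the integrand $\delta_0$ as $\delta_1+\delta_2$, where $\delta_1=\delta_0I(|\delta_0|\le|\xi|/x)$. Then $N(\delta)=a^2+x^{2-\alpha}|\delta_1|_\xi^2+\|\delta_2\|^\alpha$, and (4) gives
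$$\|\delta_0\|\le|\delta_1|_\xi+\|\delta_2\|\le2r_n(nN(\delta)).\tag{13}$$
In particular, $\|\delta\|\le3N(\delta)^{1/2}$ when $N(\delta)\le1$.

Let $W_i$ be the product of $\exp(\lambda_0|\xi_j-z_{s_j}|)$ over the one or two observations in $D_i$, and let
$$B_i(\delta)=H(e_i+\delta(D_i))-H(e_i)-H'(e_i)\delta(D_i)\ge0 .$$

LEMMA 10. (a) *For every $\delta$, $\sum_i\mathrm{E}\{W_iH(\delta(D_i))\}\lesssim nN(\delta)$.*

(b) *There is a constant $c_0>0$ such that $\sum_i\mathrm{E}B_i(\delta)\gtrsim nN(\delta)$ whenever $N(\delta)\le c_0$.*

PROOF. (a) We have
$$H(\delta(D_i))\lesssim a^2\xi(D_i)^2+\sum_{j\text{ in }D_i}\{\delta_1(X_j)^2+H(\delta_2(X_j))\}.$$
After multiplication by its weight, the density of $\xi_j$ is at most $Ce^{-\lambda_0|z-z_{s_j}|}$. So the first term contributes at most $Cna^2$ in total. By Proposition 1(b) and (9), the terms in $\delta_1$ contribute at most
$$C|\delta_1|_\xi^2\sum_sm_ss^2\lesssim nx^{2-\alpha}|\delta_1|^2_\xi .$$
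For the terms in $\delta_2$, note that (9) implies, for every real $y$,
$$\sum_{j:s_j\ge1}\int e^{-\lambda_0|z-z_{s_j}|}I(\langle y\rangle\le C\langle z\rangle)\,dz\lesssim\#\{j:s_j\ge c\langle y\rangle\}+n\langle y\rangle^{-\alpha}\lesssim n\langle y\rangle^{-\alpha}.$$
By Lemma 7(a), their contribution is at most $Cn$ times the unconditional mean of $H(\delta_2)$, and hence at most $Cn\|\delta_2\|^\alpha$.

(b) Restrict the $i$th expectation to the event that $|\xi_j-z_{s_j}|\le1$ for each $j$ in $D_i$. There $|e_i|\le C$, so $B_i(\delta)\gtrsim H(\delta(D_i))$ by (8). Given the $\xi_j$, the variables $\delta_0(X_j)$ are independent and have mean zero. For a pair in slice $s$, (7) and Lemmas 8(b) and 7(b) therefore give
$$\mathrm{E}B_i(\delta)\gtrsim\int_{z_s-1}^{z_s+1}\mathrm{E}\{H(\delta_0)|\xi=z\}\,dz\gtrsim\int_{\xi\ne0}H(s\delta_0/\xi)|\xi|^\alpha d\mu .$$
For a single observation in slice 1, (7) and Lemma 7(c) give
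$$\mathrm{E}B_i(\delta)\gtrsim a^2+\int_{|\delta_0|>|\xi|}|\delta_0|^\alpha d\mu .$$
If $|r|\le1$, then keeping one term with $2^l\asymp\min(x,1/|r|)$ shows that
$$\sum_{1\le l\le\log_2x}2^{-l\alpha}H(2^lr)\gtrsim\min(x^{2-\alpha}r^2,|r|^\alpha).$$
Sum over $i$ using (10), and apply this inequality with $r=\delta_0/\xi$. $\square$

Put $Z(\delta)=\Gamma(t_*\xi+\delta)-\Gamma(t_*\xi)$. Its upper tail may be heavy, but its lower tail is not.

LEMMA 11. (a) $\mathrm{E}|Z(\delta)|\lesssim1+nN(\delta)$.

(b) *There is a constant $c_1>0$ such that, if $N(\delta)\le c_0$,*
$$\mathrm{P}\{Z(\delta)\le c_1nN(\delta)\}\le\exp\{-c_1nN(\delta)\}.$$

PROOF. Write $Z(\delta)=\sum_iZ_i$, where $Z_i=H'(e_i)v_i+B_i(\delta)$ and $v_i=\delta(D_i)$. Abbreviate $N=N(\delta)$.

(a) By (8) and Lemma 10(a), $\sum_i\mathrm{E}B_i(\delta)\lesssim nN$. The sum $\sum_iH'(e_i)v_i$ has mean zero by (11). Splitting its terms according to whether $|v_i|\le1$, and centering both parts, bounds its absolute mean by
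$$\Big\{\sum_i\mathrm{E}(v_i^2;|v_i|\le1)\Big\}^{1/2}+2\sum_i\mathrm{E}(|v_i|;|v_i|>1)\lesssim(nN)^{1/2}+nN .$$

(b) For $b\ge1$ let $\bar Z_i=\min(Z_i,b)$. Since $|Z_i|\le|v_i|$, Lemma 10(a) and (12) give
$$\sum_i\mathrm{E}(Z_i-\bar Z_i)\lesssim b\sum_i\mathrm{E}H(v_i/b)\lesssim b\,nN(\delta/b)\le b^{1-\alpha}nN .$$
As $\alpha>1$, (11) and Lemma 10(b) allow us to fix a constant $b$ for which $\sum_i\mathrm{E}\bar Z_i\ge cnN$.

Next, $\bar Z_i\ge-H(e_i)\ge-|e_i|$. Hence $|\bar Z_i|\le\min(|v_i|,b+|e_i|)$, and so $\bar Z_i^2\lesssim(1+|e_i|)H(v_i)$. Since $|e_i|\lesssim1+\log W_i$, for all sufficiently small $\lambda>0$,
$$e^{-\lambda\bar Z_i}\le1-\lambda\bar Z_i+\lambda^2\bar Z_i^2e^{\lambda|e_i|}\le1-\lambda\bar Z_i+C\lambda^2W_iH(v_i).$$
By independence and Lemma 10(a), $\mathrm{E}e^{-\lambda Z(\delta)}\le\exp\{-(c\lambda-C\lambda^2)nN\}$. Fix $\lambda$ small and apply Markov's inequality. $\square$

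PROOF OF THEOREM 4. Let $F$ be a space attaining the minimum in the theorem, $k$ its dimension and $\hat\eta$ the minimizer of $\Gamma$ over it. Choose $\eta\in F$ attaining $a_n(\xi,F)$ within a factor of two. Because $\Delta\le1$, we may assume that $\|\eta-\xi\|\le1$ and that $n$ is large. Put $\delta^*=t_*(\eta-\xi)$. By (4), for a suitable $C$,
$$k+\log q+nN(\delta^*)\le R:=k+\log q+C\min\{n\|\eta-\xi\|^\alpha,\ x^3|\eta-\xi|_\xi^2\}.$$
Since $(nt^\alpha/x^3)^{1/2}=t^{\alpha/2}x^{\alpha/2-1}\le t+1/x$ for $t\ge0$, we have
$$r_n(R)\lesssim r_n(k+\log q)+a_n(\xi,F).\tag{14}$$
Again because $\Delta\le1$, we may assume that $R/n$ is smaller than any prescribed constant. The proof now has three steps.

(a) *A large set on which the criterion is small.* Let $\mathcal K=\{\gamma\in F:nN(\gamma)\le R\}$, and let vol be a Lebesgue measure on $F$. The set $\mathcal K$ is a bounded neighborhood of zero. By Lemma 11(a) and (12), $\mathrm{E}|Z(\delta^*+\gamma)|\lesssim R$ on $\mathcal K$. By Fubini's theorem and Markov's inequality, there is $C_1$ such that, with probability at least $1-\varepsilon$, the set
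$$\mathcal G=\{\gamma\in\mathcal K:Z(\delta^*+\gamma)\le C_1R\}$$
contains zero and has volume at least $\frac12\operatorname{vol}(\mathcal K)$.

(b) *The minimizer over $F$.* Let $A$ be a large constant; in this step $c$ and $C$ do not depend on $A$. Suppose that the event in (a) occurs and that $nN(\hat\eta-t_*\eta)>AR$. Since $\Gamma$ is convex and $\Gamma(\hat\eta)\le\Gamma(t_*\eta)$, there is $\gamma_1$ on the segment from $0$ to $\hat\eta-t_*\eta$ with
$$nN(\gamma_1)=AR,\qquad Z(\delta^*+\gamma_1)\le C_1R .$$
By convexity, $Z(\delta^*+\gamma)\le C_1R$ for every $\gamma\in\frac12(\gamma_1+\mathcal G)$. This set has volume at least $2^{-k-1}\operatorname{vol}(\mathcal K)$. By (12), for large $A$ it is contained in the nonrandom set
$$\mathcal S=\{\gamma\in F:nN(\gamma)\le CAR,\ \ cAR\le nN(\delta^*+\gamma)\le CAR\}.$$
Also by (12), $\operatorname{vol}(\mathcal S)\le(CA)^k\operatorname{vol}(\mathcal K)$. Take $A$ so that $c_1cA\ge C_1$, and $R/n$ so small that $CAR/n\le c_0$. Lemma 11(b) and Fubini's theorem give
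$$\mathrm{E}\operatorname{vol}\{\gamma\in\mathcal S:Z(\delta^*+\gamma)\le C_1R\}\le(CA)^ke^{-cAR}\operatorname{vol}(\mathcal K).$$
The supposed event thus has probability at most $2^{k+1}(CA)^ke^{-cAR}$. Since $R\ge k$, this is at most $\varepsilon$ for large $A$. Consequently $nN(\hat\eta-t_*\xi)\lesssim R$ with probability at least $1-2\varepsilon$.

(c) *Selection.* Condition also on training data for which the last bound holds. Define $Z'$ from $\Gamma'$ as $Z$ was defined from $\Gamma$. By Lemma 11(a), $Z'(\hat\eta-t_*\xi)\le C_2R$ with probability at least $1-\varepsilon$.

Let $A'>C_2/c_1$, and consider a candidate for which $\delta=\hat\eta_l-t_*\xi$ has $nN(\delta)>A'R$. Choose $t\in(0,1)$ with $nN(t\delta)=A'R$. By Lemma 11(b), $Z'(t\delta)>c_1A'R$ except with probability $e^{-c_1A'R}$. Convexity and $Z'(0)=0$ then give $Z'(\delta)>C_2R$, so this candidate is not selected. Since $R\ge1+\log q$, the exceptional probabilities sum to at most $\varepsilon$ for large $A'$.

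Thus, with probability at least $1-4\varepsilon$, we have $\hat\xi=(t_*+a)\xi+\delta_0$ with $nN(a\xi+\delta_0)\lesssim R$. As $R/n$ is small, $|a|\le t_*/2$. By (13),
$$\Delta(\hat\xi,\xi)\le2\|\delta_0\|/t_*\lesssim r_n(R).$$
Combine this with (14) and Lemma 9, and replace $\varepsilon$ by $\varepsilon/5$. $\square$

We turn to the lower bounds. They use a random link that conceals the information in isolated observations. Let $\chi\ge0$ be a smooth function supported in $[-1,1]$ with $\sum_{m\in\mathbb Z}\chi(\cdot-m)=1$. Put
$$h(z)=(1+z^2/x^2)^{1/4},\qquad\phi(z)=\int_0^z\frac{dy}{h(y)},$$
$$\ell_\omega(z)=z+c_2\,h(z)\sum_m\omega_m\chi(\phi(z)-m),\tag{15}$$
where the $\omega_m$ are independent with density $\psi(u)=\cos^2(\pi u/2)$ on $[-1,1]$. Since $|h'|\le1$, a small absolute constant $c_2$ ensures that $|\ell_\omega(0)|\le1$ and $\frac12\le\ell_\omega'\le\frac32$. Each higher derivative is bounded uniformly in $\omega$ and $n$.

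LEMMA 12. *Let $\frac12\le\|\eta\|\le\frac32$ and $\delta\in L^\alpha(\mu)$. Suppose that*
$$Y_i=\ell_\omega(\eta(X_i)+t\delta(X_i))+\epsilon_i,\qquad 1\le i\le n,$$
*where the $\epsilon_i$ are standard normal, and $\omega$, the $X_i$ and the $\epsilon_i$ are independent. With $\omega$ unobserved, the Fisher information about $t$ at $t=0$ in the whole sample is at most*
$$C_\alpha\,x^3\int\delta^2|\eta|^{\alpha-2}d\mu .$$

PROOF. Condition on the $X_i$, and write $z_i=\eta(X_i)$ and $v_i=\delta(X_i)$. Only finitely many $\omega_m$ are involved. The score is the conditional expectation, given the responses, of $\sum_i\epsilon_i\ell'_\omega(z_i)v_i$.

Call $i$ isolated if $|\phi(z_i)-\phi(z_j)|\ge2$ for all $j\ne i$. For such $i$, the set $S_i=\{m:|\phi(z_i)-m|<1\}$ has at most two elements, and the corresponding $\omega_m$ affect no other observation. Define
$$U_m(\omega)=\frac{\ell_\omega'(z_i)v_i}{c_2h(z_i)}\quad(m\in S_i),\qquad T_i=\sum_{m\in S_i}\Big\{\frac{\partial U_m}{\partial\omega_m}+U_m\frac{\psi'(\omega_m)}{\psi(\omega_m)}\Big\}.$$
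If $g$ is the joint density of $\omega$ and the responses, then
$$\frac1g\sum_{m\in S_i}\frac{\partial(U_mg)}{\partial\omega_m}=T_i+\epsilon_i\ell'_\omega(z_i)v_i .$$
Since $\psi(\pm1)=0$, the left side has conditional mean zero given the responses. The score is therefore also the conditional expectation of
$$\sum_{i\text{ not isolated}}\epsilon_i\ell'_\omega(z_i)v_i-\sum_{i\text{ isolated}}T_i .$$
The $T_i$ depend on disjoint sets of coordinates of $\omega$. They have mean zero, and $\mathrm{E}T_i^2\lesssim v_i^2/h(z_i)^2$. The conditional information is thus at most
$$C\sum_iv_i^2\{I(i\text{ not isolated})+h(z_i)^{-2}\}.$$

It remains to average over the $X_i$. If $|\phi(z')-\phi(z)|<2$, then $|z'-z|\lesssim h(z)\le\langle z\rangle^{1/2}$, because $|h'|\le1$. Given $X_i$, the probability that $i$ is not isolated is therefore at most
$$\min\{1,\,Cnh(z_i)\langle z_i\rangle^{-1-\alpha}\}\lesssim h(z_i)^{-2}.$$
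By Proposition 1(b), the information is at most
$$Cn\int\delta^2|\eta|^{\alpha-2}d\mu\int\langle z\rangle^{1-\alpha}h(z)^{-2}dz .$$
The last integral is $O(x^{2-\alpha})$, since $1<\alpha<2$. $\square$

For $\theta,\zeta_1,\ldots,\zeta_k\in L^\alpha_X$ and $\mathbf b\in\mathbb R^k$, put $\zeta(\mathbf b)=\sum_jb_j\zeta_j$ and $\eta_{\mathbf b}=\theta+\zeta(\mathbf b)$. For $\tau>0$, let $\Pi$ be the law on the cube $\mathcal Q=[-\tau/\sqrt k,\tau/\sqrt k]^k$ under which the $\sqrt k\,b_j/\tau$ are independent with density $\psi$. The next proof uses the entropy form of the van Trees inequality, which is due to Efroimovich (1979).

LEMMA 13. *Let $k\ge2$, $\|\theta\|=1$, $K\ge1$ and $\tau\le\min\{r_n(k),1/(2K)\}$. Suppose that*
$$\|\zeta(\mathbf b)\|\le K|\mathbf b|\ \text{ for all }\mathbf b,\qquad\operatorname{vol}\{\mathbf b:\|\zeta(\mathbf b)\|\le1\}\le(K/\sqrt k)^k,\tag{16}$$
$$\mathrm{E}_\Pi\sum_j\int\zeta_j^2|\eta_{\mathbf b}|^{\alpha-2}d\mu\le Kk .\tag{17}$$
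*Then for every estimator $\tilde\xi$ there are $\mathbf b\in\mathcal Q$ and $\omega$ such that, in the model $Y=\ell_\omega(\eta_{\mathbf b})+\epsilon$ with independent standard normal error,*
$$\mathrm{P}\{\Delta(\tilde\xi,\eta_{\mathbf b}/\|\eta_{\mathbf b}\|)\ge c\tau\}\ge\tfrac12,\qquad c=c(\alpha,K)>0 .$$

PROOF. Constants now depend only on $\alpha$ and $K$. On $\mathcal Q$ we have $\frac12\le\|\eta_{\mathbf b}\|\le\frac32$. Draw $\mathbf b$ from $\Pi$, and write ent for differential entropy. We first show that, for a suitable law of $\omega$,
$$\operatorname{ent}(\mathbf b\,|\,\text{data})\ge\log\operatorname{vol}(\mathcal Q)-Ck .\tag{18}$$

Suppose that $\tau\le(k/n)^{1/\alpha}$, and take $\omega=0$. Let $V_i^2=k^{-1}\sum_j\zeta_j(X_i)^2$. Given the predictors, $Y_i$ has variance at most $1+\tau^2V_i^2$. So the mutual information between $\mathbf b$ and the data is at most $\frac n2\mathrm{E}\log(1+\tau^2V_1^2)$. For $\mathbf g\sim N(0,k^{-1}\mathbf I)$ and $t>0$,
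$$\mathrm{E}\exp(-t^2V_1^2/2)=\mathrm{E}\exp(-t^\alpha\|\zeta(\mathbf g)\|^\alpha)\ge1-K^\alpha t^\alpha .$$
Hence $\mathrm{P}(V_1>y)\lesssim y^{-\alpha}$, and the mutual information is at most $Cn\tau^\alpha\le Ck$. The density of $\Pi$ is at most $2^k/\operatorname{vol}(\mathcal Q)$, and (18) follows.

Otherwise $\tau^2\le k/x^3$. Take $\omega$ random as in (15). For a density $p$ on $\mathbb R^k$, let $\mathcal J(p)=\int|\nabla p|^2/p$. The mean of $\mathcal J$ at the posterior density of $\mathbf b$ is the sum of $\mathcal J$ at the prior density and the mean trace of the Fisher information matrix. By Lemma 12 and (17), this sum is at most
$$\pi^2k^2/\tau^2+Ckx^3\le Ck^2/\tau^2 .$$
The inequality of Stam (1959) states that $\operatorname{ent}(p)\ge\frac k2\log\{2\pi ek/\mathcal J(p)\}$. Applying it to the posterior and using Jensen's inequality gives (18).

Now let $0<u<1$, and let $\mathcal A$ be the data-dependent set of $\mathbf b\in\mathcal Q$ for which the error of $\tilde\xi$ is less than $u\tau$. For $\mathbf b\in\mathcal A$, some multiple of $\tilde\xi$ is within $2u\tau$ of $\eta_{\mathbf b}$. All these multiples lie within $(K+2)\tau$ of $\theta$, and hence on a segment of length at most $2(K+2)\tau$. It follows that $\mathcal A$ is covered by $C/u$ sets, on each of which $\|\zeta(\mathbf b-\mathbf b')\|\le5u\tau$. By (16) and $k\ge2$,
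$$\operatorname{vol}(\mathcal A)\le C^ku^{k-1}\operatorname{vol}(\mathcal Q)\le(C\sqrt u)^k\operatorname{vol}(\mathcal Q).$$
Conditioning on whether $\mathbf b\in\mathcal A$ gives
$$\operatorname{ent}(\mathbf b\,|\,\text{data})\le\log2+\log\operatorname{vol}(\mathcal Q)+\mathrm{P}(\mathbf b\in\mathcal A)\,k\log(C\sqrt u).$$
For a small enough constant $u$, (18) forces $\mathrm{P}(\mathbf b\in\mathcal A)\le\frac12$. The conclusion then holds for some value of $(\mathbf b,\omega)$. $\square$

In these models the link of the normalized index is $z\mapsto\ell_\omega(\|\eta_{\mathbf b}\|z)$. It has the properties stated in Theorem 5, and (IR3) holds with $\kappa=4$.

PROOF OF THEOREM 5. By Lewis (1978), $F$ has an isometric representation in $L^\alpha(\mu)$, with $\mu$ a probability measure, and a basis $\zeta_1,\ldots,\zeta_k$ that is orthonormal in $L^2(\mu)$ and satisfies $\sum_j\zeta_j^2=k$. Then $\|\zeta(\mathbf b)\|\le|\mathbf b|$.

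If $\sigma$ is a measure on the unit sphere of $\mathbb R^k$ with $\int\mathbf u\mathbf u^Td\sigma=\mathbf I$, the set $\{\mathbf b:\int|\mathbf u^T\mathbf b|^\alpha d\sigma\le1\}$ has volume at most that of the unit ball of $\ell_\alpha^k$ [Ball (1991); Lutwak, Yang and Zhang (2004)]. The latter volume is at most $(Ck^{-1/\alpha})^k$. Take for $\sigma$ the image of $k\mu$ under $k^{-1/2}(\zeta_1,\ldots,\zeta_k)$. Since $\|\zeta(\mathbf b)\|^\alpha=k^{\alpha/2-1}\int|\mathbf u^T\mathbf b|^\alpha d\sigma$, we obtain (16) with a constant depending only on $\alpha$.

To choose $\theta$, let $\mathbf g\sim N(0,k^{-1}\mathbf I)$. At each point of the measure space, $\zeta(\mathbf g)$ is standard normal. The variable $\|\zeta(\mathbf g)\|^\alpha$ therefore has a fixed positive mean and a bounded second moment. By the Paley–Zygmund and Markov inequalities, $c\le\|\zeta(\mathbf g)\|\le C$ with probability at least $c$. Moreover, since $\alpha-2>-1$,
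$$\mathrm{E}\int|\zeta(\mathbf g)+\zeta(\mathbf b)|^{\alpha-2}d\mu\le C\qquad\text{for every }\mathbf b .$$
So, whatever $\tau$ is, some value of $\mathbf g$ satisfies both $c\le\|\zeta(\mathbf g)\|\le C$ and $\mathrm{E}_\Pi\int|\zeta(\mathbf g+\mathbf b)|^{\alpha-2}d\mu\le C$.

Divide the basis by $\|\zeta(\mathbf g)\|$, and then put $\theta=\zeta(\mathbf g)$. Conditions (16) and (17) hold with $K=K(\alpha)$. Since $r_n(k)\le1$ for $k\le n$, Lemma 13 applies with $\tau=r_n(k)/(2K)$. $\square$

PROOF OF THEOREM 6. Here $\mu$ is Lebesgue measure on $[0,1]$. Let $k\ge2$ be a power of two with
$$k\asymp\min\{n^{1/(\alpha\nu+1)},\ x^{3/(2\nu+1)}\}.$$
Then $k^{-\nu}\asymp r_n(k)\asymp\varrho_n$.

Piecewise polynomials on $k$ intervals approximate $\beta$ uniformly within $Ck^{-\nu}$. For the corresponding space $F$ this gives $a_n(\xi,F)\lesssim\varrho_n$. When $\nu>1$ the reason is (6), and when $\nu\le1$ it is that $1/x\le\varrho_n$. Since $\log q\lesssim k$, Theorem 4 gives the upper bound. For observations on a grid, replace each piecewise polynomial by its averages over the grid cells. This does not increase dimensions, and it adds at most $CJ^{-\min(\nu,1)}$ to the uniform approximation error.

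For the lower bound, take $\theta=1$ and $\zeta_j(t)=\sqrt k\,\varphi(kt-j+1)$, where $\varphi$ is a fixed nonzero smooth function supported in $(0,1)$ with $|\varphi|\le1$. Then
$$\|\zeta(\mathbf b)\|^\alpha=k^{\alpha/2-1}\|\varphi\|^\alpha\sum_j|b_j|^\alpha,$$
which implies (16). Let $\tau=ck^{-\nu}$ with $c$ small. On $\mathcal Q$ we have $\frac12\le\eta_{\mathbf b}(t)\le\frac32$ for all $t$, so (17) holds. The Hölder norm of $\zeta(\mathbf b)$ is at most $C\tau k^\nu\le1$. Hence $\eta_{\mathbf b}/\|\eta_{\mathbf b}\|$ has Hölder norm at most 4 and satisfies (6). Lemma 13 completes the proof. $\square$
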